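\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Sublinear Field Size for Cooperative Data Exchange\\ with Few Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the field size needed for optimal cooperative data exchange in the fully connected network. Each of $N$ nodes holds some of $K$ packets, and the nodes broadcast linear combinations until all of them know every packet. Known constructions require a field of size linear in $N$ or, if they use Maximum Distance Separable (MDS) codes, linear in $K$. We prove that every feasible rate vector with at most $m$ transmitting nodes is achieved by a scalar linear scheme over every field with at least $1024\,mN^{2/3}$ elements. This bound does not depend on $K$ and is sublinear in $N$ when $m=o(N^{1/3})$. In particular, any $N$ sets of coordinates of equal size are information sets of one linear code over a field of size $O(N^{2/3})$, whatever its length and dimension. For any number of transmitting nodes and $0<R<K$ transmissions, we prove that more than $2\sqrt{N\min\{R,K-R\}}$ field elements suffice. Both results are existence theorems.
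\end{abstract}

\begin{IEEEkeywords}
Cooperative data exchange, field size, maximum distance separable codes, information sets
\end{IEEEkeywords}

\section{Introduction}

Suppose that a file of $K$ packets is scattered over $N$ nodes which share a lossless broadcast channel. A node may broadcast linear combinations of its own packets, and every node wants the whole file. This is the \emph{Cooperative Data Exchange} (CDE) problem of El Rouayheb {\it et al.}~\cite{ESS}. The minimum number of transmissions, and an allocation of them to the nodes, can be computed in polynomial time~\cite{CW,MPEGR}. The remaining question concerns the code: over how small a field can this optimum be attained exactly?

Two general answers are known. Multicast network coding works over every field with more than $N$ elements~\cite{Jaggi,MPEGR}. Li and Gastpar~\cite{LG} instead build the scheme from an MDS code. Their $K-d$ transmissions serve \emph{every} node that holds $d$ packets, so the packet sets of the silent nodes become irrelevant. However, a Vandermonde construction needs about as many field elements as packets. Thus one pays either one field element per node or one per packet, even if a single node does all the transmitting. We show that both costs can be avoided at once, by using MDS codes only locally and randomness elsewhere.

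\subsection{Main Contributions}

Let $q$ denote the field size. Our results are the following.
\begin{itemize}
\item[(1)] Every feasible rate vector with at most $m$ senders is achievable whenever $q\ge1024\,mN^{2/3}$. No packet is split and no transmission is added. The number of packets and the packet sets are arbitrary.
\item[(2)] Any $N$ sets of $d$ coordinates are information sets of a single $d$-dimensional linear code whenever $q\ge1024\,N^{2/3}$. Equivalently, such a field suffices for every subnetwork of a combination network with $N$ receivers that meets the min-cut condition, at any source rate.
\item[(3)] With no restriction on the senders, every feasible rate vector of sum $0<R<K$ is achievable whenever $q>2\sqrt{N\min\{R,K-R\}}$. This is optimal up to a constant factor for $K-R=2$.
\end{itemize}
To our knowledge, no bound of order $o(N)$ that is uniform in the length and the dimension was known, even for one sender. We do not obtain a sublinear bound for all instances: the case in which $m$, $R$ and $K-R$ are all large stays open. We also give no efficient algorithm for (1) and (2), and the constants are not optimized.

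\subsection{Further Related Work}

Reed--Solomon codes were applied to weakly secure data exchange in~\cite{YSZ}. The MDS approach rests on the GM-MDS conjecture of Dau {\it et al.}~\cite{DSY}, which was proved after~\cite{LG} by Lovett~\cite{Lovett} and by Yildiz and Hassibi~\cite{YH}. It shows that $q\ge K+R-1$ suffices for CDE.

For multicast networks of rate two, Fragouli and Soljanin~\cite{FS} used graph coloring to show that $O(\sqrt N)$ field elements suffice. A matching lower bound appears in~\cite{LL}. The gap between $\sqrt N$ and $N$ at higher rates is discussed in~\cite{Sun,And}, and subnetworks of combination networks are studied in~\cite{Cai}. Solvability over one field does not imply solvability over all larger fields~\cite{Sun}. Our bounds hold for every field above the stated size.

Several ingredients of our proofs are adapted from earlier work. Treating heavily used packets separately extends the coloring argument for rate two. Section~\ref{sec:lll} combines the induction behind the Lov\'asz local lemma~\cite{EL} with a truncation of Whitney's broken-circuit expansion~\cite{Whitney}. The Appendix uses the splitting along tight families from~\cite{Lovett,YH}.

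\subsection{Organization}

Section~\ref{sec:model} gives the model and definitions, and Section~\ref{sec:main} states the main results. Section~\ref{sec:lll} proves a local lemma for hyperplanes. Section~\ref{sec:alg} locates the places where algebraic structure is needed. Section~\ref{sec:code} constructs the code, and Section~\ref{sec:concl} concludes. The Appendix proves the bound for an arbitrary number of senders.

\section{System Model and Definitions}\label{sec:model}

Write $[n]=\{1,\dots,n\}$. Let $\F$ be the field with $q$ elements and $\Fb$ its algebraic closure. For $Z\subseteq[K]$, let $\F^Z$ be the space of vectors in $\F^K$ supported in $Z$. For indexed sets $X_i$ and numbers $r_i$, put $X_I=\bigcup_{i\in I}X_i$ and $r(I)=\sum_{i\in I}r_i$. We often use the following fact. If a nonzero polynomial over $\Fb$ has degree less than $q$ in each of certain variables, then these variables can be given values in $\F$ that leave it nonzero.

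The packets are elements of $\F$ indexed by $[K]$. Node $i\in[N]$ holds those indexed by $X_i$, and $X_{[N]}=[K]$. In a \emph{linear scheme} with rate vector $\mathbf r=(r_1,\dots,r_N)$, node $i$ broadcasts $r_i$ linear combinations of its packets. The scheme \emph{achieves} $\mathbf r$ if every node can then recover all packets. Node $i$ is a \emph{sender} if $r_i>0$ and is \emph{passive} otherwise. Put $R=r([N])$ and $d=K-R$.

\begin{definition}
A vector $\mathbf r$ of nonnegative integers is \emph{feasible} if
\begin{equation}\label{eq:sw}
|X_I|\ge d+r(I)\qquad\text{for all }\emptyset\ne I\subseteq[N].
\end{equation}
\end{definition}

These are the Slepian--Wolf constraints, rearranged. The minimum number of transmissions, and the minimum weighted cost, are obtained by optimizing over feasible vectors~\cite{CW,MPEGR}. We assume $0<R<K$. The case $R=0$ is trivial, and for $R=K$ Hall's theorem gives a scheme of uncoded packets.

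A \emph{$[K,d]$ code} $C$ is the row space of a $d\times K$ matrix $G$ of rank $d$. The vectors of $C^\perp$ are its \emph{checks}. A $d$-set $B$ is an \emph{information set} if $\det G_B\ne0$, that is, if $C^\perp\cap\F^B=0$. The code is MDS if every $d$-set is an information set. A \emph{generalized Reed--Solomon} (GRS) code has $G=(u_j\alpha_j^{s})_{0\le s<d,\,j\in[K]}$ with distinct $\alpha_j$ and nonzero $u_j$. GRS codes are MDS, and their duals are GRS with the same points $\alpha_j$.

\begin{example}\label{ex:pairs}
We recall the coloring obstruction of~\cite{LL,FS}. Let one node hold all $K\ge3$ packets, and add one node for each pair of packets, so that $N=\binom K2+1$. The minimum number of transmissions is $K-2$. The kernel of the coefficient matrix of any optimal linear scheme is a $[K,2]$ code in which every pair is an information set. Its columns are distinct points of the projective line. Hence $q\ge K-1>\sqrt{2N-2}-1$.
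\end{example}

The next definition is the balanced $(d,K)$-Basis of~\cite{LG}, written in terms of sets.

\begin{definition}
A family of $(d+1)$-sets, called \emph{rows}, is \emph{sparse} if any $k\ge1$ of its rows cover at least $d+k$ elements. A \emph{basis} on a set $E$ is a sparse family of $|E|-d$ rows contained in $E$. An MDS code of dimension $d$ has one nonzero check on each row, up to scaling. It \emph{realizes} the family if these checks are linearly independent.
\end{definition}

\begin{lemma}[GM-MDS theorem~\cite{Lovett,YH}]\label{lem:gm}
Let $V_1,\dots,V_R$ be a basis on $[K]$. Let $D(\alpha_1,\dots,\alpha_K)$ be the determinant of the coefficient matrix of the $R$ polynomials $\prod_{j\notin V_t}(z-\alpha_j)$. Then $D$ is a nonzero polynomial over every field. Moreover, if $q\ge K+R-1$, some MDS code over $\F$ realizes the basis.
\end{lemma}

Note that $D$ has degree at most $R$ in each variable, and that every GRS code with $D(\alpha)\ne0$ realizes the basis. A feasible vector yields a basis through the following standard reduction.

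\begin{lemma}\label{lem:trim}
If $\mathbf r$ is feasible, there are sets $S_i\subseteq X_i$ with $|S_i|=d+r_i$ that also satisfy~\eqref{eq:sw}.
\end{lemma}
\begin{proof}
Suppose $|X_i|>d+r_i$. The sets $I\ni i$ with equality in~\eqref{eq:sw} include $[N]$, and by submodularity they are closed under intersection. Let $I_0$ be the smallest one. Then $I_0\ne\{i\}$. If $X_i$ were disjoint from $X_{I_0\setminus\{i\}}$, we would have $|X_{I_0}|>d+r(I_0)$. So these two sets share an element. Deleting it from $X_i$ changes no union for which equality holds, and reduces any other union by at most one. We repeat this as long as possible.
\end{proof}

For each sender, fix a $d$-set $B_i\subset S_i$ and take the $r_i$ rows $B_i\cup\{j\}$, $j\in S_i\setminus B_i$. A choice of $k_i\ge1$ rows from each $i\in I$ covers at least $|S_I|-\sum_{i\in I}(r_i-k_i)\ge d+\sum_{i\in I}k_i$ elements. Hence these rows form a basis on $[K]$, which we call the \emph{associated basis}.

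\begin{definition}
A \emph{test of degree $m\ge1$} for $[K,d]$ codes is a homogeneous polynomial $\Phi$ of degree $m$ in the maximal minors of $G$, with coefficients in $\Fb$. It is \emph{admissible} if it is nonzero at some GRS code over $\Fb$.
\end{definition}

The condition $\Phi(G)\ne0$ forces $G$ to have rank $d$ and depends only on the code, so we also write it as $\Phi(C)\neq0$. Admissibility means that $\Phi$ is a nonzero polynomial in $(\alpha,u)$. Hence products of admissible tests are admissible. Up to signs and a common factor, the maximal minors of $C^\perp$ are the complementary minors of $C$. So there is a \emph{dual test} $\Phi^\perp$ of degree $m$ with $\Phi^\perp(C^\perp)\ne0$ exactly when $\Phi(C)\ne0$. It is admissible if $\Phi$ is.

\begin{lemma}\label{lem:test}
Let $\mathbf r$ be feasible with $m$ senders, and let $S_i$ be as in Lemma~\ref{lem:trim}. There is an admissible test $\Phi$ of degree $m$ with the following properties.
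\begin{itemize}
\item[(a)] If $\Phi(C)\ne0$, then the checks supported in the set $S_i$ of a sender form a space of dimension $r_i$, and $C^\perp$ is the direct sum of these spaces.
\item[(b)] $\Phi$ is nonzero at every MDS code that realizes the associated basis.
\item[(c)] The degree of $\Phi$ in column $j$ of $G$ is at most the number of senders $i$ with $j\in S_i$.
\end{itemize}
If a code $C$ over $\F$ has $\Phi(C)\ne0$, and $S_i$ is an information set for every passive node $i$, then $\mathbf r$ is achieved over $\F$.
\end{lemma}
\begin{proof}
For a sender $i$, let $\omega_i$ be the element of the $r_i$-th exterior power of $\Fb^K$ whose coordinate at an $r_i$-set $J\subseteq S_i$ is $\pm\det G_{S_i\setminus J}$, with the signs of the Laplace expansion. Its other coordinates are zero. If $G_{S_i}$ has rank less than $d$, then $\omega_i=0$. Otherwise $\omega_i$ is the exterior product of a basis of the checks supported in $S_i$.

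Let $\Phi$ be any fixed coordinate of $\bigwedge_i\omega_i$. Properties (a) and (c) follow at once. For a code as in (b), the coordinates of $\bigwedge_i\omega_i$ are the maximal minors of a generator matrix of the MDS code $C^\perp$, so none of them vanishes. Admissibility follows from (b) and Lemma~\ref{lem:gm}.

For the last claim, let each sender use a basis of its space in (a) as coefficient vectors. The broadcasts determine the file up to a codeword of $C$. Every node holds an information set, so it can decode.
\end{proof}

\section{Main Results}\label{sec:main}

By Lemma~\ref{lem:test}, the senders together impose one test and each passive node imposes one information set. Our central result satisfies such requirements over a field that can be much smaller than their number.

\begin{theorem}\label{thm:code}
Let $1\le d\le K$ and $m,N\ge1$. Let $\cB$ be a family of at most $N$ subsets of $[K]$ of size $d$, and let $\Phi$ be an admissible test of degree $m$. If
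\begin{equation}\label{eq:q}
q\ge1024\,mN^{2/3},
\end{equation}
then there is a $[K,d]$ code $C$ over $\F$ such that $\Phi(C)\ne0$ and every member of $\cB$ is an information set.
\end{theorem}

The proof occupies Sections~\ref{sec:lll}--\ref{sec:code}. We first draw the consequences.

\begin{corollary}\label{cor:info}
If $q\ge1024\,N^{2/3}$, then any $N$ subsets of $[K]$ of size $d\ge1$ are information sets of one $[K,d]$ code over $\F$.
\end{corollary}
\begin{proof}
Take a single maximal minor as the test.
\end{proof}

In a subnetwork of a combination network, a source of rate $d$ feeds $K$ relays, and each receiver hears at least $d$ relays. Corollary~\ref{cor:info} solves it by sending one code symbol to each relay.

\begin{theorem}\label{thm:few}
In a CDE problem with $N$ nodes, every feasible rate vector with at most $m$ senders is achieved by a linear scheme over every field of size $q\ge1024\,mN^{2/3}$.
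\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:code} to the test of Lemma~\ref{lem:test} and to the sets $S_i$ of the passive nodes.
\end{proof}

When the code or its dual has small dimension, the number of senders need not be restricted. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:all}
In a CDE problem with $N$ nodes and $K$ packets, every feasible rate vector of sum $0<R<K$ is achieved by a linear scheme over every field of size $q>2\sqrt{N\min\{R,K-R\}}$.
\end{theorem}

\begin{example*}
Here $K-R=2$, so Theorem~\ref{thm:all} asks for $q>2\sqrt{2N}$. This is asymptotically twice the necessary size. The example also shows that the exponent $2/3$ in Theorem~\ref{thm:few} cannot be lowered below $1/2$, even for $m=1$.
\end{example*}

We now outline the proof of Theorem~\ref{thm:code}. Once $d-1$ rows of $G$ are chosen, the last row has to avoid $N$ hyperplanes. The union bound fails for $q<N$. Nevertheless, inclusion--exclusion can be truncated after about $N/q$ terms, so only short linear dependencies among the hyperplanes matter. For random rows, such dependencies occur only among sets that are close to each other. We therefore cover the dense clusters of $\cB$ by \emph{windows} of size not much larger than $d$, and fix the code on each window in advance. The dual code of a window has small dimension. Applying the same argument to it produces windows that are short enough for GRS codes.

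\section{Avoiding Hyperplanes}\label{sec:lll}

The local lemma requires a bad event to be independent of all its non-neighbors jointly. For hyperplanes, independence from a limited number of them at a time is enough.

\begin{lemma}\label{lem:lll}
Let $f_1,\dots,f_n$ be affine functions on a finite affine space $\Omega$ over $\F$. Let $T_i\subseteq\F$ have size at most $\sigma$, where $p=\sigma/q\le1/8$, and let $L\ge 8np$ be a positive integer. Suppose that each $i$ has a set $D_i\subseteq[n]\setminus\{i\}$ with $|D_i|\le1/(8p)$ and the following property: the linear part of $f_i$ is not in the span of the linear parts of any $L$ or fewer functions $f_k$ with $k\notin D_i\cup\{i\}$. Then a uniform $y\in\Omega$ satisfies
\[
\Pr[f_i(y)\notin T_i\text{ for all }i]\ge e^{-L}.
\]
\end{lemma}
\begin{proof}
Let $E_i$ be the event $f_i(y)\in T_i$, and let $G_S$ be the event that no $E_k$ with $k\in S$ occurs. We first show that
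\begin{equation}\label{eq:near}
\Pr[E_i\cap G_S]\le p\big(\Pr[G_S]+e^{-L}\big)\qquad\text{if }S\cap(D_i\cup\{i\})=\emptyset.
\end{equation}
List the hyperplanes $\{f_k=\tau\}$, $k\in S$, $\tau\in T_k$, as $H_1,\dots,H_M$, where $M\le\sigma n$. For a nonempty affine subspace $A$, let $I(A,a)$ be the indicator function of $A\setminus\bigcup_{b<a}H_b$. It is zero if some $H_b$ with $b<a$ contains $A$. Otherwise, sorting points by the first hyperplane that contains them gives
\[
I(A,a)=\mathbf 1_A-\sum_{b<a,\ A\cap H_b\ne\emptyset}I(A\cap H_b,b),
\]
and each $A\cap H_b$ has codimension one in $A$. Starting from $\mathbf 1_{G_S}=I(\Omega,M+1)$, expand $L$ times and drop the terms of the first kind. This gives
\[
\mathbf 1_{G_S}=\Psi+(-1)^L\rho .
\]
Here $\Psi$ is a signed sum of indicators of intersections of fewer than $L$ of the hyperplanes. The function $\rho$ is nonnegative, and is bounded by a sum of at most $\binom ML$ indicators of $L$-fold intersections of codimension exactly $L$.

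By hypothesis, $f_i$ is uniformly distributed on each of these intersections. Put $p_i=|T_i|/q\le p$. Then $\mathbb E[\Psi\mathbf 1_{E_i}]=p_i\mathbb E[\Psi]$. Moreover, $\mathbb E[\rho\mathbf 1_{E_i}]$ and $p_i\mathbb E[\rho]$ both lie between $0$ and
\[
p_i\binom MLq^{-L}\le p_i\Big(\frac{enp}{L}\Big)^L\le p_i(e/8)^L\le p_ie^{-L}.
\]
This proves~\eqref{eq:near}.

Next we show by induction on $|S|$ that $\Pr[E_i\cap G_S]\le4p\Pr[G_S]$ whenever $i\notin S$. Let $S'=S\setminus D_i$. Adding indices one at a time, the induction hypothesis gives
\[
\Pr[G_{S'}]\ge(1-4p)^n\ge e^{-8np}\ge e^{-L},\qquad
\Pr[G_S]\ge(1-4p)^{|D_i|}\Pr[G_{S'}]\ge\tfrac12\Pr[G_{S'}].
\]
By~\eqref{eq:near}, $\Pr[E_i\cap G_S]\le\Pr[E_i\cap G_{S'}]\le2p\Pr[G_{S'}]\le4p\Pr[G_S]$. This completes the induction, and $\Pr[G_{[n]}]\ge(1-4p)^n\ge e^{-L}$.
\end{proof}

\section{Algorithm for Selecting Windows}\label{sec:alg}

In this section and the next, $N$, $m$ and $q$ are fixed and satisfy~\eqref{eq:q}. Define
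\begin{equation}\label{eq:par}
\sigma=m+1,\qquad\theta=\frac{q}{16\sigma},\qquad L=\Big\lceil\frac N\theta\Big\rceil,\qquad\Delta=20L,\qquad H=120L^2 .
\end{equation}
Since $q/\sigma\ge512N^{2/3}$, we have $L\le\frac{33}{32}N^{1/3}$. As $480\,(33/32)^2<512$, it follows that
\begin{equation}\label{eq:room}
q\ge4\sigma H,\qquad N\le q^{3/2}.
\end{equation}

A \emph{window} is a set $U_c\subseteq[K]$ that contains a member of $\cB$. Its \emph{excess} is $e_c=|U_c|-d$. A set $Z$ is \emph{near} $U_c$ if $|Z\setminus U_c|\le\Delta$. Algorithm~\ref{alg} produces the windows that we use.

\begin{algorithm}[!htbp]
\caption{Window Selection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a family $\cB$ of at most $N$ subsets of $[K]$ of size $d$.
\State \textbf{Output:} windows $U_1,\dots,U_g$.
\State \textbf{Initialization:} the list of windows is empty.
\Loop
\If{some set $\Gamma$ of at least two windows has $|U_\Gamma|\le d+e(\Gamma)+4\Delta(|\Gamma|-1)$}
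\State replace these windows by their union \Comment{merge}
\ElsIf{for some $c$, some $j\notin U_c$ lies in more than $\theta$ members near $U_c$}
\State add $j$ to $U_c$ \Comment{grow}
\ElsIf{for some $B\in\cB$, more than $\theta$ members $B'$ with $|B'\setminus B|\le\Delta$ are near no window}
\State add the window $B$ \Comment{create}
\Else
\State \Return the list
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:win}
Algorithm~\ref{alg} terminates, and its output has the following properties.
\begin{itemize}
\item[(W1)] $g\le L$ and $e_1+\dots+e_g\le H$.
\item[(W2)] $|U_\Gamma|>d+e(\Gamma)+4\Delta(|\Gamma|-1)$ whenever $|\Gamma|\ge2$. In particular, each $d$-set $B$ has $|B\setminus U_c|\le2\Delta$ for at most one $c$.
\item[(W3)] Each $j\notin U_c$ lies in at most $\theta$ members near $U_c$.
\item[(W4)] For each $B\in\cB$, at most $\theta$ members $B'$ with $|B'\setminus B|\le\Delta$ are near no window.
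\end{itemize}
\end{lemma}
\begin{proof}
When no merge is possible, any two windows share fewer than $d-4\Delta$ elements. This gives the second statement of (W2), both at the end and before every growth step. The rest of (W2)--(W4) is the stopping condition.

For $B\in\cB$, let $\varphi(B)$ be the minimum of $\Delta+1$ and all the numbers $|B\setminus U_c|$. No step increases $\varphi(B)$. A creation makes more than $\theta$ members near a window for the first time, so there are at most $L$ creations. A growth step lowers $\varphi$ for more than $\theta$ members, so there are at most $(\Delta+1)L$ growth steps. A merge lowers the number of windows by $|\Gamma|-1$ and raises the total excess by at most $4\Delta(|\Gamma|-1)$. Hence the algorithm stops, with total excess at most $(\Delta+1)L+4\Delta L\le H$.
\end{proof}

\section{Code Construction}\label{sec:code}

Call a tuple $(K,d,\cB,\Phi)$ as in Theorem~\ref{thm:code} a \emph{problem} of length $K$ and dimension $d$, and call a code with the required properties a \emph{solution}. To combine solutions on different windows, we need them to retain some randomness.

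\begin{definition}
A random $[n,k]$ code over $\F$ is \emph{$\kappa$-spread} if each nonzero vector belongs to it with probability at most $\kappa q^{k-n}$.
\end{definition}

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:short}
Every problem of length $K\le2H$ has a random solution $C$ such that both $C$ and $C^\perp$ are $4$-spread.
\end{lemma}
\begin{proof}
By~\eqref{eq:room}, $\sigma K\le q/2$. Substitute the GRS matrix into $\Phi$ and multiply by $\prod_{i<j}(\alpha_i-\alpha_j)$. The result is nonzero, and its degree in each $\alpha_j$ is at most $m(d-1)+K-1<q$. So we can fix distinct $\alpha_j\in\F$ for which $\Phi$ is a nonzero polynomial in $u$. Its degree is $md\le(q-1)/2$. For uniform $u\in(\F\setminus\{0\})^K$, the Schwartz--Zippel lemma shows that the code is a solution with probability at least $1/2$.

A $[K,k]$ MDS code has at most $q^{w-K+k}$ words with a given support of size $w\ge1$. After uniform nonzero scaling of its coordinates, it therefore contains a given vector of weight $w$ with probability at most
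\[
\frac{q^{w-K+k}}{(q-1)^w}\le e^{K/(q-1)}q^{k-K}\le2q^{k-K}.
\]
This applies to both $C$ and $C^\perp$. Conditioning on $\Phi(C)\ne0$ costs a factor of at most two.
\end{proof}

The dimension $d$ may be far larger than $q$. Even so, random rows rarely destroy a test.

\begin{lemma}\label{lem:alive}
Let $Y\subseteq\F^K$ be a subspace and $\overline Y$ its span over $\Fb$. Let $\Phi$ be a test of degree $m$ that is not identically zero on matrices with rows in $\overline Y$. For independent uniform $y_1,\dots,y_{d-1}\in Y$, the polynomial $\Phi(y_1,\dots,y_{d-1},\cdot)$ vanishes identically on $\overline Y$ with probability at most $2(m/q)^2$.
\end{lemma}
\begin{proof}
Call a list of rows \emph{alive} if it can be completed by rows from $\overline Y$ to a matrix with $\Phi\ne0$. Let $(y_1,\dots,y_{d-s})$ be alive. As $m<q$, it has such a completion by $s$ rows from $Y$. Let $\Lambda$ be their span, which has dimension $s$.

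The vectors $y\in\overline Y$ for which $(y_1,\dots,y_{d-s},y)$ is not alive are the common zeros of some forms of degree $m$. These forms have no common zero in $\overline\Lambda\setminus\{0\}$, since each such vector extends to a basis of $\overline\Lambda$. On any coset of $\overline\Lambda$, their zero set therefore has no point at infinity, and so it is finite. By B\'ezout's inequality~\cite{Heintz}, a finite zero set of polynomials of degree at most $m$ in $s$ variables has at most $m^s$ points. Hence a uniform next row fails to keep the list alive with probability at most $(m/q)^s$. Summing over $s\ge2$ proves the lemma.
\end{proof}

\subsection{From Windows to the Whole Code}

\begin{lemma}\label{lem:main}
Fix $d\ge1$. Suppose that every problem of dimension $d$ and length at most $d+H$ has a random solution whose dual is $q^L$-spread.
\begin{itemize}
\item[(a)] Every problem of dimension $d$ has a solution.
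\item[(b)] If the assumed random solutions are also $4$-spread, then every problem of dimension $d$ has a $q^L$-spread random solution.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(K,d,\cB,\Phi)$ be a problem. The case $K=d$ is trivial, so assume $K>d$. Take the windows of Lemma~\ref{lem:win}, and let $\bar e$ be their total excess. We describe a random experiment and bound the probability that it produces a solution.

\emph{Step 1: codes on the windows.}
Regard each $U_c$ as a node of rate $e_c$, and add a node of rate $K-d-\bar e$ that holds all packets. By (W2), this is a feasible rate vector. The product of $\Phi$ and the corresponding test from Lemma~\ref{lem:test} is admissible. Hence there is a GRS code $C^*$ over $\Fb$ with $\Phi(C^*)\ne0$ whose spaces of checks on $U_1,\dots,U_g$ are independent. Choose a generator matrix of $(C^*)^\perp$ consisting of blocks $A_0^*,A_1^*,\dots,A_g^*$, where for $c\ge1$ the $e_c$ rows of $A_c^*$ span the checks on $U_c$.

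For each $B\in\cB$ near $U_c$, extend $B\cap U_c$ to a $d$-subset of $U_c$. Let $\cB_c$ be the family of these subsets.

We replace the blocks $A_1^*,\dots,A_g^*$ one at a time, keeping $\Phi^\perp$ nonzero. Suppose all blocks other than block $c$ are fixed. By the Laplace expansion, $\Phi^\perp$ is then a form of degree $m$ in the maximal minors of that block, and it is nonzero at $A_c^*$. Its dual is a test $\Phi_c$ for $d$-dimensional codes on $U_c$. This test is admissible, because the restriction of $C^*$ to $U_c$ is GRS. Draw $C_c$ from the assumed random solution for $\cB_c$ and $\Phi_c$. Let $W_c\subseteq\F^{U_c}$ be its dual, and replace $A_c^*$ by a basis of $W_c$. If $e_c=0$, simply take $C_c=\F^{U_c}$ and $W_c=0$.

At the end $\Phi^\perp$ is still nonzero. So the sum $W=W_1+\dots+W_g$ is direct, the space $Y=W^\perp$ has dimension $K-\bar e$, and $Y$ satisfies the hypothesis of Lemma~\ref{lem:alive}. Conditionally on all earlier choices,
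\begin{equation}\label{eq:spread}
\Pr[x\in W_c]\le q^{L-d}\qquad\text{for }0\ne x\in\F^{U_c}.
\end{equation}

\emph{Step 2: different windows do not interact.}
Let $\mathcal Z$ consist of the unions of between $1$ and $3L$ members of $\cB$. By~\eqref{eq:room}, there are at most $N^{3L}\le q^{5L}$ such subfamilies. We claim that, except with probability $2q^{-3L}$, every $Z\in\mathcal Z$ satisfies
\begin{align}
W\cap\F^{Z}&\subseteq W_c&&\text{if $Z$ is near $U_c$},\label{eq:Za}\\
\dim(W\cap\F^Z)&\le\max\{0,\ |Z|-d-10L\}&&\text{if $Z$ is near no window}.\label{eq:Zb}
\end{align}

For $\Gamma\ne\emptyset$ and any set $Z'$, let $n(\Gamma,Z')$ count the tuples of nonzero vectors $x_c\in W_c$, $c\in\Gamma$, whose sum is supported in $Z'$. On $\bigoplus_{c\in\Gamma}\F^{U_c}$, the support condition consists of $|U_\Gamma\setminus Z'|$ independent linear equations. So~\eqref{eq:spread} gives
\begin{equation}\label{eq:first}
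\mathbb E\,n(\Gamma,Z')\le q^{L|\Gamma|+e(\Gamma)-|U_\Gamma\setminus Z'|}.
\end{equation}
There are at most $g^k\le q^{Lk}$ sets $\Gamma$ of size $k$, and $\sum_{k\ge1}q^{(2L-\Delta)k}\le2q^{-18L}$.

Suppose $Z$ is near $U_c$, and put $Z'=Z\cup U_c$. For nonempty $\Gamma\not\ni c$, property (W2) gives
\[
|U_\Gamma\setminus Z'|\ge|U_{\Gamma\cup\{c\}}|-|U_c|-\Delta\ge e(\Gamma)+\Delta|\Gamma| .
\]
Summing~\eqref{eq:first} over these $\Gamma$ shows that~\eqref{eq:Za} fails with probability at most $2q^{-18L}$.

Suppose $Z$ is near no window. Then $|U_\Gamma\cup Z|\ge d+e(\Gamma)+\Delta|\Gamma|$. This holds by assumption for $|\Gamma|=1$ and by (W2) for $|\Gamma|\ge2$. Hence the expected number of nonzero vectors in $W\cap\F^Z$ is at most $2q^{|Z|-d-18L}$. Except with probability $2q^{-8L}$, this number is less than $q^{|Z|-d-10L}$, which implies~\eqref{eq:Zb}. A union bound over $\mathcal Z$ proves the claim.

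Assume from now on that~\eqref{eq:Za} and~\eqref{eq:Zb} hold. Then
\begin{equation}\label{eq:WB}
W\cap\F^B=0\qquad\text{for every }B\in\cB.
\end{equation}
If $B$ is near no window, this is~\eqref{eq:Zb}. If $B$ is near $U_c$, it follows from~\eqref{eq:Za}, since $B\cap U_c$ lies in an information set of $C_c$.

\emph{Step 3: the first $d-1$ rows.}
Choose $y_1,\dots,y_{d-1}\in Y$ independently and uniformly. We require three properties.
\begin{itemize}
\item[(R1)] The rows have rank $d-1$ on every $B\in\cB$.
\item[(R2)] $\Phi(y_1,\dots,y_{d-1},\cdot)$ is not identically zero on $\overline Y$.
\item[(R3)] Let $\cA\subseteq\cB$ have size $k\le3L$, and suppose its union $Z$ is near no window and has $|Z|>d+10L$. Then there are no vectors $x_B\in\F^B$, $B\in\cA$, that are orthogonal to $y_1,\dots,y_{d-1}$, have their sum in $W$, and span a space of dimension $k-1$ modulo $W$.
\end{itemize}
By~\eqref{eq:WB}, $Y$ projects onto $\F^B$, so the restrictions of the rows to $B$ are uniform. Hence (R1) fails with probability at most $N\sum_{s\ge2}q^{-s}\le2q^{-1/2}$. Lemma~\ref{lem:alive} bounds the probability that (R2) fails.

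For (R3), inequality~\eqref{eq:Zb} shows that $\F^Z/(W\cap\F^Z)$ has dimension at least $d+10L$. So at most $q^{(k-1)d-10L}$ tuples have their sum in $W$. A tuple of rank $k-1$ modulo $W$ is orthogonal to all the rows with probability $q^{-(k-1)(d-1)}$. Thus a given $\cA$ violates (R3) with probability at most $q^{k-1-10L}\le q^{-7L}$, and (R3) fails with probability at most $q^{-2L}$.

The failure probabilities in Steps 2 and 3 add up to less than $1/2$. Assume that no failure occurs. For $B\in\cB$, define $h_B\in\F^B$ by
\[
\langle h_B,y\rangle=\det\,(y_1,\dots,y_{d-1},y)_B .
\]
This vector is orthogonal to $y_1,\dots,y_{d-1}$. By (R1) and~\eqref{eq:WB}, it is not in $W$.

\emph{Step 4: short dependencies are local.}
For each window fix a member $B_c\subseteq U_c$, called its \emph{seed}. The vectors of $\F^{U_c}$ orthogonal to $y_1,\dots,y_{d-1}$ form a space of dimension $e_c+1$, namely $W_c\oplus\F h_{B_c}$. So if $h_B$ is supported in $U_c$, it is a nonzero multiple of $h_{B_c}$ modulo $W$. Such a member imposes the same condition on the last row as the seed does. Call $B$ \emph{free} if $h_B$ is supported in no window.

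Let $B$ be free. Let $U(B)$ be the window with $|B\setminus U(B)|\le2\Delta$, if there is one. Choose $j$ in the support of $h_B$, and outside $U(B)$ if that window exists. Let $D(B)$ consist of the free members $B'\ne B$ such that either
\begin{itemize}
\item[(i)] $B'$ is near $U(B)$ and contains $j$, or
\item[(ii)] $B'$ is near no window and $|B'\setminus B|\le\Delta$.
\end{itemize}
By (W3) and (W4), $|D(B)|\le2\theta$.

We claim that $h_B$ is not in the span of $W$, the vectors $h_{B_c}$, and any $L$ or fewer vectors $h_{B'}$ with $B'$ free and outside $D(B)\cup\{B\}$. Suppose otherwise, and take a minimal such representation. It gives a family $\cA\ni B$ of at most $g+L+1\le3L$ members, whose vectors are minimally dependent modulo $W$. Thus
\[
x=\sum_{B'\in\cA}\lambda_{B'}h_{B'}\in W\cap\F^Z
\]
with all $\lambda_{B'}\ne0$, where $Z$ is the union of $\cA$. There are two cases.
\begin{itemize}
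\item If $Z$ is near a window $U_c$, then $U(B)=U_c$, and $x_j=0$ by~\eqref{eq:Za}. Every member of $\cA$ is near $U(B)$.
\item If $Z$ is near no window, then $|Z|\le d+10L$ by (R3), and $x=0$ by~\eqref{eq:Zb}. Every $B'\in\cA$ has $|B'\setminus B|=|B\setminus B'|\le\Delta$. If $B'$ is near a window, that window is therefore $U(B)$.
\end{itemize}
In both cases $x_j=0$, so some $B'\in\cA\setminus\{B\}$ contains $j$. If $B'$ were a seed, it would be the seed of $U(B)$, which does not contain $j$. So $B'$ is free and satisfies (i) or (ii). This contradicts $B'\notin D(B)$ and proves the claim.

\emph{Step 5: the last row.}
By (R2) and $m<q$, there is $y^*\in Y$ with $\Phi(y_1,\dots,y_{d-1},y^*)\ne0$. Fix $T\subseteq\F$ of size $\sigma=m+1$. Say that $y\in Y$ \emph{violates} $B$ if $\langle h_B,y+\tau y^*\rangle=0$ for some $\tau\in T$. This excludes at most $\sigma$ values of $\langle h_B,y\rangle$.

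A uniform $y\in Y$ violates some seed with probability at most $g\sigma/q\le1/2$. Condition on any attainable values of the $\langle h_{B_c},y\rangle$ that violate no seed. Then $y$ is uniform on an affine space, whose linear forms are the vectors of $\F^K$ modulo $W$ and the $h_{B_c}$. With $p=\sigma/q$, we have $2\theta=1/(8p)$ and $L\ge16Np$. By Step 4, Lemma~\ref{lem:lll} applies to the free members. Hence at least a fraction $e^{-L}/2$ of all $y\in Y$ violate no member of $\cB$.

For such a $y$, the polynomial $\tau\mapsto\Phi(y_1,\dots,y_{d-1},y+\tau y^*)$ has degree exactly $m$, so it is nonzero at some $\tau\in T$. The last row $y+\tau y^*$ then gives a solution. Each last row arises in this way from at most $\sigma$ vectors $y$.

We complete the experiment by choosing $y_d\in Y$ uniformly and letting $C$ be the span of $y_1,\dots,y_d$. We have shown that
\begin{equation}\label{eq:succ}
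\Pr[C\text{ is a solution}]\ge\frac{e^{-L}}{4\sigma}.
\end{equation}
This proves (a).

\emph{Step 6: spreadness.}
For (b), condition the experiment on producing a solution, and fix $x\ne0$. If $x$ vanishes on a window, it vanishes on a member of $\cB$ and lies in no solution. Otherwise, $x\in Y$ requires the nonzero restriction of $x$ to $U_c$ to lie in $C_c$ for every $c$. Before conditioning, this has probability at most $4^gq^{-\bar e}$. Given $Y\ni x$, the probability that $x\in C$ is at most $q^d/|Y|=q^{d-K+\bar e}$. By~\eqref{eq:succ}, the conditioned code is $\kappa$-spread with
\[
\kappa=4\sigma(4e)^L\le(16e\sigma)^L\le q^L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}

\begin{proof}
First let $d\le H$. Problems of length at most $d+H$ are covered by Lemma~\ref{lem:short}. By Lemma~\ref{lem:main}(b), every problem of dimension at most $H$, of any length, has a $q^L$-spread random solution.

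Now let $d$ be arbitrary, and consider a problem of dimension $d$ and length $K\le d+H$. If $K=d$, the whole space is a solution and its dual is zero. If $K>d$, complement all members of $\cB$ and replace $\Phi$ by $\Phi^\perp$. This is a problem of dimension $K-d\le H$, and its solutions are the duals of the solutions of the original problem. So the original problem has a random solution whose dual is $q^L$-spread. Lemma~\ref{lem:main}(a) now gives a solution to every problem of dimension $d$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that a feasible rate vector with $m$ senders can be achieved exactly over fields of size $O(mN^{2/3})$, however many packets there are. MDS codes are needed only on short windows, and a local lemma for hyperplanes handles the remaining constraints. For any number of senders, fields of size $O(\sqrt{N\min\{R,K-R\}})$ suffice.

Three questions remain. For one sender, the optimal exponent of $N$ lies between $1/2$ and $2/3$, and we have not determined it. We do not know whether a sublinear bound holds for all CDE instances. Finally, the success probability guaranteed by~\eqref{eq:succ} is exponentially small in $L$, so an efficient construction requires a further idea.

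\appendix
\subsection{Proof of Theorem~\ref{thm:all}}

The proof needs two lemmas on bases. In both, codes are over $\Fb$. A nonempty subfamily $\cT$ of a basis is \emph{tight} if it covers exactly $d+|\cT|$ elements. By submodularity, two tight subfamilies with a common row have a tight union.

\begin{lemma}\label{lem:exch}
Let $\cT$ be a tight subfamily of a basis $\cV$, with union $E'$, and let $\cT'$ be any basis on $E'$. Then $\cV'=(\cV\setminus\cT)\cup\cT'$ is a basis. An MDS code that realizes both $\cT$ and $\cT'$ realizes $\cV$ if and only if it realizes $\cV'$.
\end{lemma}
\begin{proof}
In such a code, both families span the $(|E'|-d)$-dimensional space of checks on $E'$. This gives the second claim. By Lemma~\ref{lem:gm}, some GRS code realizes both $\cV$ and $\cT'$, and hence also $\cV'$. A realized family is sparse, because an MDS code has only $n-d$ independent checks on a set of size $n\ge d$.
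\end{proof}

A property holds for a \emph{generic} column if it holds on a nonempty Zariski-open subset of $\Fb^d$. Appending a generic column to a generator matrix preserves the MDS property. The next lemma removes one packet from a basis.

\begin{lemma}\label{lem:elim}
Let $\cV$ be a nonempty basis on $E$, and let $b\in E$. There is a basis $\cW$ on $E\setminus\{b\}$ such that every MDS code realizing $\cW$, when extended by a generic column at $b$, realizes $\cV$.
\end{lemma}
\begin{proof}
We use induction on the number $\nu\ge1$ of rows that contain $b$.

\emph{Case 1: some tight subfamily $\cT$ has at least two, but fewer than $\nu$, rows containing $b$.}
Let $E'$ be its union. Induction applied to $\cT$ gives a basis $\cW'$ on $E'\setminus\{b\}$. Adding any row inside $E'$ that contains $b$ gives a basis $\cT'$ on $E'$. The basis $\cV'$ of Lemma~\ref{lem:exch} has fewer than $\nu$ rows containing $b$, so induction applied to it gives a basis $\cW$.

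If an MDS code realizes $\cW$, then its generic extension realizes $\cV'$. In particular, the code realizes $\cW'$, so its generic extension also realizes $\cT$. By Lemma~\ref{lem:exch}, the generic extension realizes $\cV$.

\emph{Case 2: there is no such subfamily.}
This includes $\nu=1$. Let $V_0,\dots,V_{\nu-1}$ be the rows containing $b$. For $t\ge1$, let $\cT_t$ be the largest tight subfamily of $\cV\setminus\{V_0\}$ that contains $V_t$, and let $E_t$ be its union. The only row of $\cT_t$ containing $b$ is $V_t$, so the families $\cT_t$ are disjoint. By sparsity, $V_0\not\subseteq E_t$.

Choose a row $V_t'$ with $V_0\cap E_t\subseteq V_t'\subseteq E_t$. Replacing $V_t$ by $V_t'$ turns $\cT_t$ into another basis $\cT_t'$ on $E_t$. As $b$ lies in only one row of either family, the same MDS codes realize $\cT_t$ and $\cT_t'$. By Lemma~\ref{lem:exch}, making all these replacements gives a basis $\cV'$, and it suffices to realize $\cV'$.

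Write $V_0\setminus\{b\}=\{j_1,\dots,j_d\}$, and let $a_t$ be the first element of this list outside $E_t$. Obtain $\cW$ from $\cV'$ by deleting $V_0$ and replacing $b$ by $a_t$ in each $V_t'$.

We check that $\cW$ is sparse. Under this replacement, the union of a subfamily $\cS\subseteq\cV'\setminus\{V_0\}$ can lose only $b$. So we may assume that $\cS$ is tight and contains some $V_t'$. Add to $\cS$ every family $\cT_s'$ that it meets, and change each $V_s'$ back to $V_s$. The result is a tight subfamily of $\cV\setminus\{V_0\}$ that contains $V_t$ and covers the union of $\cS$. Hence that union lies in $E_t$, and the replacement gains the new element $a_t$. Thus $\cW$ is a basis on $E\setminus\{b\}$.

Let an MDS code with columns $v_j$ realize $\cW$. For any new column $v_b$ and any row $V\ni b$, let $c_V$ be the check supported in $V$ with coefficient $1$ at $b$. It depends polynomially on $v_b$. Take $v_b=\sum_{k=1}^d\varepsilon^kv_{j_k}$. Then
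\[
c_{V_t'}-c_{V_0}=\sum_{k=1}^d\varepsilon^kc_{t,k},
\]
where $c_{t,k}$ is the check that expresses $v_{j_k}$ in terms of the columns in $V_t'\setminus\{b\}$. This check is zero if $j_k\in V_t'$. So the lowest nonzero term is the check on the row $(V_t'\setminus\{b\})\cup\{a_t\}$ of $\cW$.

Divide each difference by its lowest power of $\varepsilon$. At $\varepsilon=0$, these vectors and the checks on the rows avoiding $b$ are the checks of $\cW$, so they are independent. They stay independent for all but finitely many $\varepsilon$. None of them involves $b$, so $c_{V_0}$ can be added. The checks of $\cV'$ are therefore independent for some $v_b$, and hence for generic $v_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $S_i$ and $\Phi$ be as in Lemma~\ref{lem:test}, and put
\[
\Pi(G)=\Phi(G)\prod_{i\text{ passive}}\det G_{S_i}.
\]
This is an admissible test, and it suffices to find a code over $\F$ with $\Pi\ne0$. The degree of $\Pi$ in column $j$ is at most $t_j=|\{i:j\in S_i\}|\le N$. So we are done if $q>N$. Assume $q\le N$.

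Suppose first that $q>2\sqrt{dN}$. Then $d<q/4$. Every $t_j$ is positive, and $\sum_j(t_j-1)=dN+R-K=d(N-1)$. Hence $J=\{j:t_j\ge q\}$ has size at most $d(N-1)/(q-1)<q/2$. If $|J|\le d$, enlarge $J$ to size $d+1$. In either case $q\ge2|J|-d-1$.

Apply Lemma~\ref{lem:elim} to the associated basis, once for each packet outside $J$. This leaves a basis on $J$, which by Lemma~\ref{lem:gm} is realized by an MDS code over $\F$. That code extends over $\Fb$ to an MDS code realizing the associated basis, at which $\Pi\ne0$. So after the columns in $J$ are fixed, $\Pi$ is a nonzero polynomial in the other entries. Its degree in each of them is less than $q$, so they can be chosen in $\F$.

Suppose next that $q>2\sqrt{RN}$. Then $R<q/4$. We choose an $R\times K$ parity-check matrix $A$ such that
\[
\Phi^\perp(A)\prod_{i\text{ passive}}\det A_{[K]\setminus S_i}\ne0 .
\]
Let $J$ be the set of packets missing from $S_i$ for more than $q/2$ passive nodes $i$. Then $|J|\le2RN/q<q/2$. Take the determinant $D$ of Lemma~\ref{lem:gm} for the associated basis, and multiply it by $\prod(\alpha_j-\alpha_{j'})$ over the pairs $j<j'$ in $J$. The product has degree less than $q$ in each variable. So there are distinct $\alpha_j\in\F$, $j\in J$, that extend to distinct points of $\Fb$ with $D\ne0$.

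The displayed polynomial is nonzero at the corresponding Vandermonde matrix, whose columns in $J$ lie over $\F$. Fix these columns. There are at most $R$ senders, so the degree in each remaining entry is at most $R+q/2<q$. Hence the remaining entries can be chosen in $\F$ as well.
\end{proof}

\end{document}
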